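# Trading Private Range Counting: The Exact Trade-off Between Privacy Budget and Arbitrage for Stateless Brokers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A broker who sells $(\alpha,\delta)$-range counting wants to spend the least privacy budget on each answer and to charge much more for accurate answers, without inviting arbitrage. This paper shows that these goals conflict, and quantifies the conflict. We consider stateless brokers who offer every tolerance and confidence under pure differential privacy, with accuracy judged on all sufficiently large counts. Suppose that prices decay like $\alpha^{-p}$ and that, as $\delta\to1$, the budget is at most $C$ times the minimum. For $1<C<p$, whatever mechanisms are used, consumers can undercut a listed price by a factor arbitrarily close to $(C/p)^p\big((p-1)/(C-1)\big)^{p-1}$. For $C=1<p$ the factor is unbounded. For every $p\le2$ we construct unbiased mechanisms on exact counts that match this bound against adaptive and nonlinear attacks, and that avoid arbitrage when $C\ge p$. In particular, inverse-square prices can avoid arbitrage if and only if the broker may spend twice the minimum budget.**

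***Index Terms*—Differential Privacy, Range counting, Pricing, Arbitrage, Lower bounds**

## I. Introduction

Range counts over Internet of Things (IoT) data, such as the number of pollution readings in a given interval, are both valuable and sensitive. Cai and He [1] proposed a framework for selling them. A consumer names a tolerance $\alpha$ and a confidence $\delta$. The broker returns an answer of that quality, with the privacy budget made as small as possible. Prices are chosen so that no consumer gains by combining cheap answers. Their framework treats the budget and the prices as separate problems, which leaves two questions.

The first question is whether the two problems can be separated. The pricing analysis in [1], like that of Li et al. [2], compares answers by variance. It permits prices inversely proportional to the variance, hence proportional to $\alpha^{-2}$. However, the product on sale is a bound on a tail probability, and privacy constrains tails. If the budget is small, the tail probability cannot change quickly. An answer that rarely errs by $\alpha$ then also rarely errs by somewhat less than $\alpha$. A broker who economizes on privacy therefore delivers accuracy that was not paid for.

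The second question is how much extra budget repairs this. Gaussian noise supports inverse-square prices, but it has no finite budget under pure differential privacy. Laplace noise has the least budget, but Example 3.1 shows that plain averaging defeats its inverse-variance price. Finding the best compromise requires a lower bound for all mechanisms and prices, and a construction that resists all attacks.

We answer both questions for stateless brokers, who use independent randomness for each purchase. We assume that every tolerance and confidence is on sale, and we judge accuracy on all sufficiently large counts. Three numbers describe a market. The *overhead* $C$ compares its budget with the minimum as $\delta\to1$. The *exponent* $p$ is the rate at which its prices decay with the tolerance. The *arbitrage ratio* $R$ is the largest factor a consumer can save. Our contributions are the following.

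- We prove that every market satisfies $R\ge\rho(C,p)$, for the explicit function $\rho$ in (1). The mechanisms may be biased or data dependent, and the prices need no particular form.
- We attain this bound for all $C\ge1$ and $0<p\le2$, given exact counts. This covers every positive exponent that unbiased answers of variance $O(\alpha^2)$ can support. The main tool is a family of noises whose parameters compose in the $\ell_p$ norm.
- For $1\le p\le2$, it follows that the least overhead of an arbitrage-avoiding market with exponent $p$ is exactly $p$.
- For inverse-square prices and $1<C\le2$, the best arbitrage ratio is $C^2/(4(C-1))$. Here our mechanisms stay within $C$ times the minimum budget at every confidence.

Section II gives the model. Section III proves the lower bound, and Section IV gives the matching construction. Section V lists numerical values, Section VI reviews earlier work, and Section VII concludes.

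## II. Problem Formulation

This section defines the broker, the consumers and the three parameters of a market.

### A. System Model

A dataset $D$ is a finite multiset of real numbers, of any size. The count of the range $[l,u]$ is $\gamma(l,u,D)=|\{x\in D: l\le x\le u\}|$. We write $\gamma(D)$ when the range is clear.

We state tolerances in absolute terms, so a positive integer $a$ takes the place of $\alpha|D|$. We write the confidence as $\delta=1-e^{-L}$ with $L>0$.

*Definition 2.1:* **Service.** A randomized procedure *provides* $\Lambda(a,L)$ for a range if there is an $n_0\ge0$ such that its output $Y$ satisfies
$$\Pr[\,|Y-\gamma(D)|\ge a\,]\le e^{-L}\qquad\text{whenever }\gamma(D)\ge n_0 .$$

The threshold $n_0$ removes boundary effects at counts near zero, and it applies to brokers and consumers alike. The mechanisms we construct have $n_0=0$.

A *market* has, for every range and every $(a,L)$, a mechanism that provides $\Lambda(a,L)$. It is sold at a price $\pi(a,L)\in(0,\infty)$. The broker is *stateless*: each purchase runs its mechanism with fresh randomness. This is the assumption of [2], and it underlies the variance computation in [1, Formula (4)]. A mechanism may sample the data afresh for each purchase. A random sample shared between purchases is outside the model.

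### B. Adversary Model

An *attack* is a randomized algorithm that makes a bounded number of purchases and outputs a number. It may choose each range and service after seeing the earlier answers. It has *cost at most* $P$ if it pays at most $P$ in every run.

*Definition 2.2:* **Arbitrage Ratio.** The arbitrage ratio of a market is the least $R\ge1$ such that
$$\pi(a,L)\le R\cdot P$$
whenever an attack of cost at most $P$ provides $\Lambda(a,L)$ for some range. It is infinite if no such $R$ exists. The market is *arbitrage avoiding* if $R=1$.

### C. Differential Privacy

Two datasets are neighbors if one arises from the other by adding an item. A mechanism is *$\epsilon$-differentially private* [3] if the probability of any output event changes by a factor of at most $e^\epsilon$ between neighbors. Adding or removing $s$ items then changes it by a factor of at most $e^{\epsilon s}$. We require the mechanisms for $\Lambda(a,L)$ to be $\epsilon(a,L)$-differentially private.

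The next lemma is a standard packing argument (cf. [4]). We include it to fix the constant.

*Lemma 2.1:* Suppose a procedure with output $Y$ provides $\Lambda(a,L)$ for $[l,u]$, and let $\beta>e^{-L}$. There are a number $\zeta$ and datasets $D,D'$, where $D'$ is $D$ with $2a$ copies of $l$ added, such that
$$\Pr\nolimits_D[Y\ge\zeta]+\Pr\nolimits_{D'}[Y<\zeta]\le\beta .$$
If the procedure is $\epsilon$-differentially private, then $\epsilon\ge L/a$.

*Proof.* Take $n_0$ to be an integer, and let $D_j$ consist of $\gamma_j=n_0+2aj$ copies of $l$. Put
$$e_j^+=\Pr\nolimits_{D_j}[Y\ge\gamma_j+a],\qquad e_j^-=\Pr\nolimits_{D_j}[Y<\gamma_j-a].$$
Then $e_j^++e_j^-\le e^{-L}$, so $\sum_{j=0}^{J-1}(e_j^++e_{j+1}^-)\le(J+1)e^{-L}$. For large $J$, some term is at most $\beta$. Take $D=D_j$, $D'=D_{j+1}$ and $\zeta=\gamma_j+a$.

For the second claim, compare $D$ and $D'$ with the dataset halfway between them. This shows that the two probabilities sum to at least $e^{-\epsilon a}$. Let $\beta\downarrow e^{-L}$. □

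Laplace noise of scale $a/L$ provides $\Lambda(a,L)$ with budget $L/a$. Hence $L/a$ is exactly the minimum budget.

### D. Problem Definition

*Definition 2.3:* **Overhead and Exponent.** Let $L_0=\ln10$, which corresponds to $\delta=0.9$. The overhead and the exponent of a market are, respectively,
$$\limsup_{L\to\infty}\ \sup_{a}\ \frac{\epsilon(a,L)}{L/a}
\qquad\text{and}\qquad
\limsup_{a\to\infty}\ \frac{\ln(1/\pi(a,L_0))}{\ln a}.$$

For example, a price $c(\delta)a^{-p}$ has exponent $p$. The problem is as follows.

**Input:** Numbers $C\ge1$ and $p>0$.

**Output:** The least arbitrage ratio of a market with overhead at most $C$ and exponent at least $p$.

We will show that for $p\le2$ the answer is
$$\rho(C,p)=\sup_{0<v\le1}\frac{1-C(1-v)}{v^p}=
\begin{cases}
1, & C\ge p,\\[2pt]
\left(\dfrac Cp\right)^{p}\left(\dfrac{p-1}{C-1}\right)^{p-1}, & 1<C<p,\\[6pt]
\infty, & 1=C<p .
\end{cases}\tag{1}$$
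The closed form holds because the derivative in $v$ has the sign of $p(C-1)-C(p-1)v$. This also shows that $\rho(C,p)>1$ when $C<p$.

The range $p\le2$ is the relevant one for unbiased answers, by the averaging argument of [2]. Suppose the answers to $\Lambda(a,L_0)$ are unbiased with variance $O(a^2)$. By Chebyshev's inequality, the mean of $O(a^2)$ of them provides $\Lambda(1,L_0)$. A finite arbitrage ratio then forces the exponent to be at most 2.

## III. Lower Bound on Arbitrage

Section III-A gives two elementary attacks, and Section III-B chains them. We start with an example showing that variance does not capture arbitrage between services.

*Example 3.1:* Let the broker add Laplace noise with the minimum budget to the exact count. The variance is $V=2a^2/L^2$. The price $2/V=L^2/a^2$ has all three properties listed in [1, Theorem 4.2].

A consumer buys $\Lambda(a,3)$ twice and averages. Independent standard Laplace variables satisfy $\Pr[|Z_1+Z_2|\ge x]=(1+x/2)e^{-x}$. The average therefore errs by $a$ or more with probability $4e^{-6}<0.01$. The consumer has paid $18/a^2$ for 99% confidence, which is listed at $(\ln100)^2/a^2>21/a^2$.

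### A. Two Attacks

The first attack is the usual median trick. It buys confidence at a cost linear in $L$.

*Lemma 3.1:* In a market with finite arbitrage ratio $R$,
$$\pi(a,L)\le R\,(2L+2)\,\pi(a,L_0).$$

*Proof.* Let $k\le2L+2$ be the least odd integer with $k\ge2L$. Buy $\Lambda(a,L_0)$ $k$ times and output the median. It errs by $a$ or more only if most answers do. This has probability at most $(4\cdot0.1\cdot0.9)^{k/2}=0.6^k\le e^{-L}$. □

The second attack buys one answer and leaves it unchanged. Privacy turns part of its confidence into accuracy.

*Lemma 3.2:* Let an $\epsilon$-differentially private mechanism provide $\Lambda(a,L)$ with threshold $n_0$, and let $0\le s<a$ be an integer. Whenever $\gamma(D)\ge n_0+s$, its output satisfies
$$\Pr[\,|Y-\gamma(D)|\ge a-s\,]\le2e^{\epsilon s-L}.$$

*Proof.* Obtain $D^-$ from $D$ by removing $s$ items in the range. Then
$$\Pr\nolimits_D[Y\ge\gamma(D)+a-s]\le e^{\epsilon s}\Pr\nolimits_{D^-}[Y\ge\gamma(D^-)+a]\le e^{\epsilon s-L}.$$
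Adding $s$ items in the range bounds the lower tail in the same way. □

If the broker has $n_0=0$, this attack excludes only counts below the purchased tolerance. If the noise is additive and data independent, it excludes none.

### B. Chaining the Attacks

*Theorem 3.3:* Let $C\ge1$ and $p>0$. In the model of Section II, every market with overhead at most $C$ and exponent at least $p$ has arbitrage ratio $R\ge\rho(C,p)$.

*Proof.* Assume $R<\infty$. Fix $v\in(0,1)$ and $t$ with $0<t<1-C(1-v)$. Since $R\ge1$, it suffices to prove $R\ge t/v^p$ for all such pairs.

Choose $C'>C$ with $t<1-C'(1-v)$. Choose $L_1\ge L_0$ so that, for all $L\ge L_1$ and all $a$,
$$\epsilon(a,L)\le C'L/a\qquad\text{and}\qquad 2e^{C'(1-v)L-L}\le e^{-tL}.$$
Apply Lemma 3.2 with $s=a-\lceil va\rceil\le(1-v)a$. For $L\ge L_1$, one purchase of $\Lambda(a,L)$ provides $\Lambda(\lceil va\rceil,tL)$. Hence
$$\pi(\lceil va\rceil,tL)\le R\,\pi(a,L)\qquad(L\ge L_1).\tag{2}$$

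Fix an integer $J\ge1$. Given a tolerance $a_0$, put $a_{j+1}=\lceil va_j\rceil$. First use Lemma 3.1 to pass from $(a_0,L_0)$ to $(a_0,t^{-J}L_1)$. Next use (2) $J$ times to reach $(a_J,L_1)$. Finally, an answer to $\Lambda(a_J,L_1)$ also provides $\Lambda(a_J,L_0)$. Together these steps give
$$\pi(a_J,L_0)\le A\,\pi(a_0,L_0),\qquad A=4L_1R^{J+2}t^{-J}.\tag{3}$$

Apply (3) $k=\lceil\ln a_0/(J\ln(1/v))\rceil$ times in succession. Since $a_j\le v^ja_0+1/(1-v)$, the final tolerance is at most $1+1/(1-v)$. There are finitely many such tolerances, so their prices at $L_0$ are at least some $c>0$ independent of $a_0$. Thus $\pi(a_0,L_0)\ge cA^{-k}$.

Letting $a_0\to\infty$ gives $p\le\ln A/(J\ln(1/v))$, that is,
$$R^{J+2}\ge\frac{(t/v^p)^J}{4L_1}.\tag{4}$$
Take $J$-th roots and let $J\to\infty$. □

In particular, a market with the minimum budget and a finite arbitrage ratio has exponent at most 1.

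The bound is also stable under a cap on confidence, because (4) uses only services with $L\le t^{-J}L_1$. Suppose a broker sells only $L\le L_{\max}$ and always has $\epsilon(a,L)\le CL/a$. Then $L_1$ can be chosen from $C$, $v$ and $t$ alone, and (4) gives a lower bound on $R$ that tends to $\rho(C,p)$ as $L_{\max}\to\infty$.

## IV. Pricing Mechanism

This section constructs markets that match Theorem 3.3. Fix $0<p\le2$. The plan is to bound the *score* of each answer, the derivative of its log-likelihood with respect to the count, by a multiple of one reference variable $S$. We choose $S$ so that these multiples combine in the $\ell_p$ norm, and we make prices proportional to their $p$-th powers.

### A. A Composition Inequality

For $1<p\le2$, put $q=p/(p-1)\ge2$, and let $S$ have density $f(s)\propto e^{-|s|^q/q}$. For $p\le1$, let $S$ be a uniform random sign.

For integrable random variables, write $W\preceq W'$ if
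$$\mathbf E(W-\lambda)_+\le\mathbf E(W'-\lambda)_+\qquad\text{for all real }\lambda.$$
The map $\sigma\mapsto\mathbf E(\sigma S-\lambda)_+$ is even and convex. Hence $\sigma S\preceq\sigma'S$ when $0\le\sigma\le\sigma'$.

*Lemma 4.1:* If $S'$ is an independent copy of $S$ and $\sigma,\tau\ge0$, then
$$\sigma S+\tau S'\preceq(\sigma^p+\tau^p)^{1/p}S .$$

*Proof.* We may assume $\sigma,\tau>0$ and $\sigma^p+\tau^p=1$. Put $T=\sigma S+\tau S'$. If $p\le1$, then $\sigma+\tau\le1$, and convexity gives $T\preceq(\sigma+\tau)S\preceq S$.

Let $p>1$, and let $f_T$ be the density of $T$. Put $\psi(s)=\operatorname{sgn}(s)|s|^{q-1}$. The derivative $f'=-\psi f$ is bounded, so we may differentiate the convolution in either factor. This gives
$$w(x):=-\frac{f_T'(x)}{f_T(x)}=\frac{\mathbf E[\psi(S)\mid T=x]}{\sigma}=\frac{\mathbf E[\psi(S')\mid T=x]}{\tau}.\tag{5}$$

Fix $x>0$. Given $T=x$, the density of $S$ is $\mu(s)\propto f(s)f((x-\sigma s)/\tau)$. For $s>0$ we have $|x-\sigma s|\le x+\sigma s$, so $\mu(s)\ge\mu(-s)$. Thus $d\nu=(\mu(s)-\mu(-s))\,ds$ is a nonnegative measure on $(0,\infty)$ of mass at most 1. Since $q-1\ge1$ and $1/(q-1)=p-1$, Hölder's inequality gives
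$$\mathbf E[S\mid T=x]=\int s\,d\nu\le\Big(\int s^{q-1}d\nu\Big)^{p-1}=(\sigma w(x))^{p-1}.$$
The same holds for $S'$ with $\tau$ in place of $\sigma$. Therefore
$$x=\sigma\mathbf E[S\mid T=x]+\tau\mathbf E[S'\mid T=x]\le(\sigma^p+\tau^p)\,w(x)^{p-1}.$$

It follows that $w(x)\ge x^{q-1}=-f'(x)/f(x)$, so $f_T/f$ is nonincreasing on $(0,\infty)$. Both densities have mass $1/2$ there. Hence $\Pr[T>x]\le\Pr[S>x]$ for all $x\ge0$.

Integrating over $x\ge\lambda$ proves the claim for $\lambda\ge0$. For $\lambda<0$, use the identity $\mathbf E(W-\lambda)_+=|\lambda|+\mathbf E(W-|\lambda|)_+$, valid for symmetric $W$. □

### B. Noise and Prices

Let $U$ be uniform on $(0,1)$. Let $Q$ be a nonincreasing function such that $Q(U)$ has the law of $S$, and put $I(t)=\int_0^tQ$. The function $I$ is concave, symmetric about $1/2$, positive on $(0,1)$, and zero at both ends.

For any continuous concave $h$ on $[0,1]$ with $h(0)=0$,
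$$\mathbf E(h'(U)-\lambda)_+=\max_{0\le t\le1}\,(h(t)-\lambda t).\tag{6}$$
Indeed, $h'$ exceeds $\lambda$ on an initial interval. For $h=\sigma I$, the left side is $\mathbf E(\sigma S-\lambda)_+$.

Define
$$m(y)=\frac{I(e^{-y}/2)}{e^{-y}/2},\qquad z(L)=\int_{e^{-L}/2}^{1/2}\frac{dt}{I(t)}=\int_0^L\frac{dy}{m(y)}.$$
By concavity of $I$, the function $m$ is nondecreasing on $[0,\infty)$.

**The Market $\mathcal M(p,R)$.** Let $1\le R<\infty$ and $r=R^{1/p}$. For the service $\Lambda(a,L)$, set
$$\pi(a,L)=\Big(\frac{z(L)}a\Big)^p,\qquad\sigma=\frac{r\,z(L)}a,\qquad\epsilon=\frac{\kappa(L)}a,$$
where
$$\kappa(L)=\sup_{0\le y<L}\frac{L-y}{1-z(y)/(r\,z(L))}.\tag{7}$$
The broker draws a fresh $U$ and returns $\gamma(D)+N$, where
$$N=\int_{1/2}^{U}\frac{dt}{h(t)},\qquad h(t)=\min\{\sigma I(t),\ \epsilon t,\ \epsilon(1-t)\}.$$

The first term of $h$ limits what a consumer can learn for the price, and the other two enforce privacy. Note that $\sigma^p=R\,\pi(a,L)$. Also, $r\ge1$ and $z(L)-z(y)\ge(L-y)/m(L)$, so
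$$\kappa(L)\le z(L)\,m(L)<\infty .\tag{8}$$
The first inequality is an equality when $r=1$, as $y\uparrow L$ shows.

*Lemma 4.2:* This mechanism is unbiased, has variance $O(a^2)$ for fixed $L$, is $\epsilon$-differentially private, and provides $\Lambda(a,L)$ on all datasets. The noise $N$ has a positive density $g$ with $\ln g$ Lipschitz. Its score $-(\ln g)'(N)$ is symmetric and satisfies $-(\ln g)'(N)\preceq\sigma S$.

*Proof.* The function $h$ is concave and symmetric about $1/2$, and
$$2h(\tfrac12)\min\{t,1-t\}\le h(t)\le\epsilon\min\{t,1-t\}.$$
So $N$ is symmetric, has exponential tails, and ranges over all of $\mathbb R$. For fixed $L$ it is proportional to $a$. This gives the claims on the mean and variance.

The distribution function $G$ of $N$ satisfies $g=G'=h(G)$. Hence $(\ln g)'=h'(G)$ outside a countable set. As $|h'|\le\epsilon$, the function $\ln g$ is $\epsilon$-Lipschitz. Neighboring counts differ by at most 1, so the mechanism is $\epsilon$-differentially private.

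The score equals $-h'(U)=h'(1-U)$ almost surely. It is symmetric, and (6) with $h\le\sigma I$ gives the comparison with $\sigma S$.

For accuracy, we need the upper $e^{-L}/2$ quantile of $N$ to be at most $a$. Since $m$ is nondecreasing, there is a $y_0\in[0,L]$ such that this quantile equals
$$\int_{e^{-L}/2}^{1/2}\frac{dt}{h(t)}=\int_0^L\frac{dy}{\min\{\sigma m(y),\epsilon\}}
=a\left(\frac{z(y_0)}{r\,z(L)}+\frac{L-y_0}{\kappa(L)}\right).$$
This is at most $a$, by (7) if $y_0<L$ and by $r\ge1$ if $y_0=L$. □

### C. Resistance to Arbitrage

*Lemma 4.3:* The market $\mathcal M(p,R)$ has arbitrage ratio at most $R$.

*Proof.* Let an attack of cost at most $P$ provide $\Lambda(a,L)$ for $[l,u]$, and put $B=RP$. The parameters $\sigma_i$ of its purchases satisfy $\sum_i\sigma_i^p\le B$ in every run. We must show that $aB^{1/p}\ge z(L)$.

Fix $\beta\in(e^{-L},1)$, and take $D,D',\zeta$ from Lemma 2.1. For real $\theta\in[0,2a]$, run the attack in the following experiment. Each purchase receives the count of its range on $D$, plus $\theta$ if that range contains $l$, plus the prescribed noise. The cases $\theta=0$ and $\theta=2a$ are the true executions on $D$ and $D'$.

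Pad the attack to a fixed number $k$ of rounds, using dummy rounds with $\sigma_i=0$ that return standard Laplace noise alone. Given the attack's coins, the answers have the positive density
$$f_\theta(y_1,\dots,y_k)=\prod_{i=1}^kg_i(y_i-c_i-\xi_i\theta).$$
Here $g_i$, $c_i$, $\sigma_i$ and $\xi_i\in\{0,1\}$ are determined by the coins and $y_1,\dots,y_{i-1}$. For each transcript, $f_\theta$ is Lipschitz in $\theta$ on $[0,2a]$. Its derivative is almost everywhere $f_\theta W$, where
$$W=\sum_{i=1}^kW_i,\qquad W_i=-\xi_i\,(\ln g_i)'(y_i-c_i-\xi_i\theta).$$
By Lemma 4.2, given the past, $W_i$ is symmetric and $W_i\preceq\sigma_iS$. In particular, $\mathbf E_\theta|W|\le kB^{1/p}\mathbf E|S|$.

**Part 1: The total score.** We claim that $W\preceq B^{1/p}S$ in every experiment $\theta$. We use induction on $k$, for all $B\ge0$ at once. For $k=0$ the claim is $0\preceq B^{1/p}S$.

For $k\ge1$, fix the coins, which fixes $\sigma_1$. Given the first answer, the remaining rounds satisfy $\sum_{i\ge2}\sigma_i^p\le\tau^p$, where $\tau^p=B-\sigma_1^p$. Let $S'$ be a copy of $S$ independent of everything else. The induction hypothesis, the bound on $W_1$, and Lemma 4.1 give in turn
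$$\begin{aligned}
\mathbf E_\theta(W-\lambda)_+&\le\mathbf E_\theta(W_1+\tau S'-\lambda)_+\\
&\le\mathbf E(\sigma_1S+\tau S'-\lambda)_+\\
&\le\mathbf E(B^{1/p}S-\lambda)_+ .
\end{aligned}$$
Averaging over the coins proves the claim.

**Part 2: A differential inequality.** Let $Y$ be the attack's output, and put $F(\theta)=\Pr_\theta[Y\ge\zeta]$. By Lemma 2.1,
$$F(2a)-F(0)\ge1-\beta>0.$$
All the experiments have the same null sets, so $0<F(\theta)<1$ throughout.

By Fubini's theorem, $F$ is absolutely continuous, with $F'(\theta)=\mathbf E_\theta[W\mathbf 1_{Y\ge\zeta}]$ almost everywhere. For every $\lambda$, Part 1 and (6) give
$$F'\le\lambda F+\mathbf E_\theta(W-\lambda)_+\le\lambda F+\max_t\,(B^{1/p}I(t)-\lambda t).$$
For $\lambda=B^{1/p}Q(F)$, the maximum is attained at $t=F$. Hence $F'\le B^{1/p}I(F)$.

**Part 3: Integration.** Dividing by $I(F)$ and integrating over $[0,2a]$ gives
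$$2aB^{1/p}\ge\int_{F(0)}^{F(2a)}\frac{dt}{I(t)}\ge\int_{\beta/2}^{1-\beta/2}\frac{dt}{I(t)}=2z(\ln(1/\beta)).$$
The second inequality holds because $1/I(t)$ is a nondecreasing function of $|t-1/2|$. Among intervals of a given length, the centered one therefore has the least integral. Let $\beta\downarrow e^{-L}$. □

### D. Privacy Overhead

*Lemma 4.4:* Let $C\ge1$ and $\rho(C,p)\le R<\infty$. Then $\limsup_{L\to\infty}\kappa(L)/L\le C$. If $p=2$ or $p\le1$, then $\kappa(L)\le CL$ for every $L>0$.

*Proof.* For $0\le\omega<1$, put $v=\omega^{1/p}/r$. By (1), $\omega=Rv^p\ge1-C(1-v)$; for $v=0$ this is just $C\ge1$. Rearranging gives
$$\frac{1-\omega}{1-\omega^{1/p}/r}\le C .\tag{9}$$
On the other hand, (7) reads
$$\frac{\kappa(L)}L=\sup_{0\le\omega<1}\frac{1-\omega}{1-z(\omega L)/(r\,z(L))}.\tag{10}$$

**Case 1: $p\le1$.** Here $I(t)=\min\{t,1-t\}$, so $m\equiv1$ and $z(L)=L$. By (8), $\kappa(L)\le L$.

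**Case 2: $p=2$.** Here $S$ is standard normal. We have $I(t)=f(Q(t))$ and $Q'=-1/I$, so $z(L)=Q(e^{-L}/2)$. Equivalently, $\Pr[S^2\ge z(L)^2]=e^{-L}$.

The density of $S^2$ is proportional to $x^{-1/2}e^{-x/2}$. Its hazard rate $\eta$ satisfies
$$\frac1{\eta(x)}=\int_0^\infty(1+s/x)^{-1/2}e^{-s/2}\,ds,$$
so $\eta$ is decreasing. Since $L=\int_0^{z(L)^2}\eta(x)\,dx$, the ratio $L/z(L)^2$ decreases in $L$. Thus $z(\omega L)/z(L)\le\omega^{1/2}$, and (9) and (10) give $\kappa(L)\le CL$.

**Case 3: $1<p<2$.** We have $\ln\Pr[S>s]\sim-s^q/q$, so $Q(e^{-y}/2)\sim(qy)^{1/q}$ as $y\to\infty$. It follows that
$$m(y)=\int_0^\infty Q(e^{-y-s}/2)\,e^{-s}ds\sim(qy)^{1/q},\qquad z(L)\sim p\,q^{-1/q}L^{1/p}.$$

If $r=1$, then $\rho(C,p)=1$ and so $C\ge p$. By (8), $\kappa(L)\le z(L)m(L)\sim pL$.

If $r>1$, the denominators in (9) and (10) are at least $1-1/r$. The increasing functions $\omega\mapsto z(\omega L)/z(L)$ converge pointwise to the continuous function $\omega^{1/p}$, hence uniformly on $[0,1]$. So (10) converges to the supremum of the left side of (9), which is at most $C$. □

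*Theorem 4.5:* Let $C\ge1$ and $0<p\le2$. In the model of Section II, the least arbitrage ratio of a market with overhead at most $C$ and exponent at least $p$ equals $\rho(C,p)$.

When this value is finite, it is attained by adding symmetric noise to exact counts and charging $(z(L)/a)^p$. If in addition $p=2$ or $p\le1$, this market has $\epsilon(a,L)\le CL/a$ for every service.

*Proof.* The lower bound is Theorem 3.3. If $\rho(C,p)$ is finite, take the market $\mathcal M(p,\rho(C,p))$. It has exponent $p$, and Lemmas 4.2–4.4 give the remaining claims. □

*Corollary 4.6:* In the same model, for $1\le p\le2$, the least overhead of an arbitrage-avoiding market with exponent $p$ is exactly $p$.

## V. Numerical Results

This section evaluates the formulas for inverse-square prices. No simulation is involved.

### A. Arbitrage under a Given Overhead

For $1<C\le2$, we have $\rho(C,2)=C^2/(4(C-1))$.

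| Overhead $C$ | 1 | 1.01 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| Least arbitrage ratio | $\infty$ | 25.5025 | 3.025 | 1.5625 | 1.125 | 1 |

Thus, if the budget stays within 10% of the minimum, some service can be obtained for less than a third of its price.

### B. Budget of the Arbitrage-Avoiding Market

The market $\mathcal M(2,1)$ has a simple form. Let $z$ be the two-sided standard normal quantile for confidence $\delta$, and let $f$ be the standard normal density. The price is $z^2/a^2$. On $[-a,a]$, the noise density is that of a Gaussian with standard deviation $a/z$. Outside this interval it decays exponentially, at rate
$$\epsilon=\frac{2zf(z)}{a(1-\delta)}.$$

| Confidence $\delta$ | 0.9 | 0.95 | 0.99 | 0.999 | $\to1$ |
|---|---|---|---|---|---|
| Price times $a^2$ | 2.71 | 3.84 | 6.63 | 10.83 | $\sim2L$ |
| Budget over the minimum | 1.47 | 1.53 | 1.62 | 1.69 | $\to2$ |

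## VI. Literature Review

**Trading Private Aggregates.** The closest work is [1], from which we take the $(\alpha,\delta)$ service and the two goals of least budget and arbitrage avoidance. It is extended in [5], and related markets that compensate data owners appear in [6], [7]. Li et al. [2] price by variance and restrict consumers to linear combinations. They prove that prices cannot decay faster than the inverse variance, and they attain this rate. Under that notion the shape of the noise plays no role, so Laplace noise suffices. Theorem 3.3 shows that for $(\alpha,\delta)$ services, the minimum budget halves the attainable exponent.

**Arbitrage under General Attacks.** Lin and Kifer [8] study arbitrage for general randomized queries. Chen, Koutris and Kumar [9] characterize arbitrage-free prices for Gaussian noise against unbiased combinations. Wu et al. [10] study revenue maximization for menus of experiments and unify earlier conditions through Blackwell dominance. However, these works do not determine the privacy budget that a price curve requires. To our knowledge, no earlier result shows that avoiding arbitrage forces a budget above the minimum for all mechanisms.

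**Noise Design and Composition.** The optimality of Laplace-type noise for a single count is well known [11]. For $p=2$, the composition step of Lemma 4.3 is a form of the composition theorem for Gaussian differential privacy [12], which holds with adaptively chosen parameters [13]. Awan and Dong [14] prove an $\ell_1$ rule for log-concave noise. Our construction needs the exponents between 1 and 2, together with a finite pure budget. Densities with a Gaussian center and exponential tails go back to Huber [15]. Describing a log-concave law by a concave function $h$ is a device from isoperimetry [16]. Identity (5) is the one used in the convolution inequality for Fisher information [17]. Lemma 4.1 is a peakedness comparison in the spirit of Proschan [18], and Yu [19] has related inequalities with conjugate exponents for positive variables. Correlated releases such as [20] require a stateful broker and fall outside our lower bound.

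## VII. Conclusion

This paper determines how privacy budget, price steepness and arbitrage constrain one another when a stateless broker sells range counts at every tolerance and confidence. For exponents up to 2, the least arbitrage ratio is $\rho(C,p)$. The lower bound combines the median trick with the accuracy that a small budget gives away, and the matching construction rests on an $\ell_p$ composition inequality. The exact trade-off remains open for brokers who offer a single confidence level, and for brokers who reuse one random sample across purchases.
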